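# Monotone comparative statics for submodular functions: a short proof by a mean value inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Galichon, Hsieh, and Sylvestre (2023). For a closed proper convex cost function on $\mathbb R^n$, it states that four properties are equivalent: exchangeability of the cost, submodularity of its conjugate, and monotonicity in the Q-order of supply and of rejected quantities, for the goods whose prices are unchanged. We derive submodularity from monotonicity of supply by minimizing one function on $[0,1]$. This replaces the auxiliary orders, the support functions and the integration in the original argument. It also shows that the assumption added in the 2026 revision of that paper, that the conjugate has a sublattice as its domain, can be dropped.

**Keywords:** monotone comparative statics, submodularity, exchangeability, substitutes, convex duality.

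**JEL Classification:** C61, D21

## 1. Introduction

Consider a firm that sells $n$ divisible goods at prices $p$ and has a convex cost function $c$. Its indirect profit is $c^*(p)$ and its supply is $\partial c^*(p)$. Under capacities $\bar q$, the quantities it leaves unused form the set

$$r(p,\bar q)=\bar q-\arg\max_{q\le \bar q}\{p\cdot q-c(q)\}. \tag{1.1}$$

When the goods are substitutes, raising some prices should lower the supply of the other goods. Raising prices and capacities together should increase the unused quantities of those goods.

Galichon, Hsieh, and Sylvestre (2023), hereafter GHS, introduce an order on sets that makes these statements precise. Their Theorem 3 says that each statement is equivalent to submodularity of $c^*$, and also to an exchange property of $c$.

The delicate step is to recover submodularity from the behavior of supply. GHS introduce approximate orders indexed by a tolerance and a set of coordinates, and prove a duality theorem for them. They apply it to the support functions of projected subdifferentials, identify these with directional derivatives, and integrate. The integration runs along segments ending at $x\wedge y$ and $x\vee y$. When $c^*$ takes infinite values, its finiteness at these two points is part of what has to be proved. The revised paper (Galichon, Hsieh, and Sylvestre 2026, Theorem 2.4) states the converse of its comparative statics result under the extra assumption that $\operatorname{dom}c^*$ is a sublattice.

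We prove the original statement, for every closed proper convex $c$, without these constructions. If the submodular inequality fails, Rolle's argument locates a price at which a slope inequality fails. Three applications of the definition of the order then give a contradiction. Infinite values need no separate treatment, because Rolle's argument only requires a lower semicontinuous function to attain its minimum.

This step is our contribution. The other implications are short and follow earlier work, as explained in section 2.3. We prove them too, so that appendix A relies only on three textbook facts of convex analysis.

**Notations.** Vectors are ordered coordinatewise, $x^+=x\vee0$, $x^-=(-x)^+$, and $[a,b]=\{x:a\le x\le b\}$. We write $\pi_I$ for the projection on the coordinates in $I$, and $\{p=p'\}$ for the set of $i$ with $p_i=p'_i$. The indicator $\iota_X$ is $0$ on $X$ and $+\infty$ elsewhere. The class $\Gamma_0(\mathbb R^n)$ consists of the proper, convex, lower semicontinuous (lsc) functions $\mathbb R^n\to\mathbb R\cup\{+\infty\}$. The conjugate of $f$ is $f^*(p)=\sup_q\{p\cdot q-f(q)\}$, and $\operatorname{ri}$ denotes relative interior. The maximizers in (1.1) are taken in $\operatorname{dom}c$, so $r(p,\bar q)$ is empty if no feasible plan has finite cost.

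## 2. Monotone comparative statics

### 2.1. Exchangeable functions

We recall the two orders of GHS. Let $\psi,\chi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$.

**Definition 1.** We write $\psi\le_Q\chi$ if, for all $a\in\operatorname{dom}\psi$, $b\in\operatorname{dom}\chi$ and $\delta\in[0,(a-b)^+]$, there is $\eta\in[0,(a-b)^-]$ such that

$$\psi(a-\delta+\eta)+\chi(b+\delta-\eta)\le\psi(a)+\chi(b).$$

For sets, $X\le_QY$ means $\iota_X\le_Q\iota_Y$. A function $c$ is *exchangeable* if $c\le_Qc$, and a set $X$ is a *matron* if $X\le_QX$.

The sets need not be bounded, and the relation holds vacuously if one of them is empty.

**Definition 2.** We write $\psi\le_P\chi$ if $\psi(x\wedge y)+\chi(x\vee y)\le\psi(x)+\chi(y)$ for all $x,y$. A function $f$ is *submodular* if $f\le_Pf$.

Conjugation turns one order into the other and reverses the two functions.

**Theorem 1** (GHS). *If $\psi,\chi\in\Gamma_0(\mathbb R^n)$, then $\psi\le_Q\chi$ if and only if $\chi^*\le_P\psi^*$.*

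### 2.2. The characterization

The main result is Theorem 3 of GHS, with its original hypotheses.

**Theorem 2.** *For $c\in\Gamma_0(\mathbb R^n)$, the following are equivalent:*

1. *$c$ is exchangeable.*
2. *$c^*$ is submodular.*
3. *If $p\le p'$ and $I=\{p=p'\}$, then $\pi_I\,\partial c^*(p')\le_Q\pi_I\,\partial c^*(p)$.*
4. *If $p\le p'$, $\bar q\le\bar q'$ and $I=\{p=p'\}$, then $\pi_I\,r(p,\bar q)\le_Q\pi_I\,r(p',\bar q')$.*

**Remark 2.1.** A submodular function has a sublattice as its domain. Thus (3) and (4) each imply that $\operatorname{dom}c^*$ is a sublattice, and this need not be assumed.

The smooth case shows the idea behind (3) $\Rightarrow$ (2). Let $f=c^*$ and $d=y-x$. As a price $x+td$ travels from $x$ to $y$, its join and meet with $x$ are $x+td^+$ and $x-td^-$. The join lies above $x+td$ and agrees with it where $d>0$. The meet lies below and agrees with it where $d\le0$. So (3) gives

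$$\nabla f(x+td^+)\cdot d^+-\nabla f(x-td^-)\cdot d^-\le\nabla f(x+td)\cdot d.$$

Hence $f(x+td^+)+f(x-td^-)$ grows no faster than $f(x)+f(x+td)$, and $t=1$ gives the submodular inequality.

Without smoothness, the two terms on the left are controlled by two different subgradients at $x+td$. The case $p=p'$ of (3) says that each subdifferential is a matron, and this lets us merge the two into one.

**Example 1.** Let $c$ be the indicator of the line $\{q_1=q_2\}$ in $\mathbb R^2$. Then $c^*$ is the indicator of $\{p_1+p_2=0\}$, which is not a sublattice. No two distinct prices in this domain are comparable, so (3) holds vacuously whenever $p\ne p'$. It fails at $p=p'=0$, since $\partial c^*(0)=\{q_1=q_2\}$ is not a matron: take $a=(1,1)$, $b=0$ and $\delta=(1,0)$. The case $p=p'$ is therefore essential.

### 2.3. Links with the literature

Theorem 1 is due to GHS (2023, Theorem 5; 2026, Theorem 2.1), and Léger and Sylvestre (2025) extend it to Banach lattices. Our proof is a streamlined form of the conjugate computation of GHS. It uses the interplay between exchanges and lattice operations in the duality bracket, which Léger and Sylvestre emphasize. Our proofs of (1) $\Rightarrow$ (4) and (4) $\Rightarrow$ (3) are essentially those of GHS.

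The closest relative of (3) $\Rightarrow$ (2) outside GHS is in Galichon, Samuelson, and Vernet (2022, Theorem 3). They show that a finite convex function is submodular exactly when its subdifferential satisfies unified gross substitutes. That condition provides subgradients at $p\wedge p'$ and $p\vee p'$, whereas (3) does not assert that any subgradient exists. Our comparison of proofs is with the appendix of GHS (2023). For the other papers in this section, we compare with the results as stated.

Lemma 2 below adapts the usual proof of the mean value theorem. For convex and lsc versions of that theorem, see Wegge (1974) and Zagrodny (1988).

## References

Galichon, A., Y.-W. Hsieh, and M. Sylvestre (2023): "Monotone comparative statics for submodular functions, with an application to aggregated deferred acceptance," arXiv:2304.12171, version of April 2023.

Galichon, A., Y.-W. Hsieh, and M. Sylvestre (2026): "Monotone comparative statics under dual submodularity, with an application to aggregate deferred acceptance," arXiv:2304.12171, version of October 2026.

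Galichon, A., L. Samuelson, and L. Vernet (2022): "Monotone comparative statics for equilibrium problems," arXiv:2207.06731.

Léger, F., and M. Sylvestre (2025): "A comparison principle for variational problems: with application to optimal transport," arXiv:2506.18884.

Rockafellar, R. T. (1970): *Convex Analysis*. Princeton University Press.

Wegge, L. L. (1974): "Mean value theorem for convex functions," *Journal of Mathematical Economics*, 1, 207–208.

Zagrodny, D. (1988): "Approximate mean value theorem for upper subderivatives," *Nonlinear Analysis*, 12, 1413–1428.

## Appendix A. Proof of the MCS results

We use the following facts about $f\in\Gamma_0(\mathbb R^m)$. Theorem numbers refer to Rockafellar (1970).

- **(F1)** We have $f^*\in\Gamma_0(\mathbb R^m)$, $f^{**}=f$, and $\partial f^*(p)=\arg\max_q\{p\cdot q-f(q)\}$ (Theorems 12.2 and 23.5).
- **(F2)** The set $\operatorname{ri}\operatorname{dom}f$ is nonempty, and $f$ has a subgradient at each of its points. It contains $(1-t)x+ty$ whenever $x\in\operatorname{ri}\operatorname{dom}f$, $y\in\operatorname{dom}f$ and $0\le t<1$ (Theorems 6.1, 6.2 and 23.4).
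- **(F3)** If $z\in\operatorname{ri}\operatorname{dom}f$ and $F(t)=f(z+tu)$, then $\partial F(t)=\{\xi\cdot u:\xi\in\partial f(z+tu)\}$ for every real $t$ (Theorem 23.9).

The first lemma records a special case of Definition 1.

**Lemma 1.** *Let $\psi\le_Q\chi$, $a\in\operatorname{dom}\psi$, $b\in\operatorname{dom}\chi$, and let $S$ be a set of coordinates. There is a vector $w$ such that*

$$w\ge a-b\ \text{ on }S,\qquad w\le0\ \text{ off }S,\qquad \psi(a-w)+\chi(b+w)\le\psi(a)+\chi(b).$$

*In particular, if $X\le_QY$ are nonempty sets, then each point of $X$ lies below a point of $Y$, and each point of $Y$ lies above a point of $X$.*

*Proof.* Take $\delta=(a-b)^+$ on $S$ and $\delta=0$ off $S$. Let $w=\delta-\eta$, where $\eta\in[0,(a-b)^-]$ is given by Definition 1. For the last claim, use indicators and let $S$ contain all coordinates. Then $a\le b+w\in Y$ and $b\ge a-w\in X$. ∎

The second lemma compares a convex function along two segments with a common origin.

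**Lemma 2.** *Let $\Phi\in\Gamma_0(\mathbb R^m)$ and $z\in\operatorname{ri}\operatorname{dom}\Phi$. Suppose that $\Phi(z+v)<\Phi(z+u)\le+\infty$. Then there are $\tau\in[0,1)$ and $\xi\in\partial\Phi(z+\tau u)$ such that $\partial\Phi(z+\tau v)$ is nonempty and*

$$\xi\cdot u>\zeta\cdot v\qquad\text{for all }\zeta\in\partial\Phi(z+\tau v).$$

*Proof.* Put $F(t)=\Phi(z+tu)$ and $G(t)=\Phi(z+tv)$, and fix $0<\varepsilon<F(1)-G(1)$. On $[0,1]$, the function $G$ is finite and convex, hence upper semicontinuous. So $F(t)-G(t)-\varepsilon t$ is lsc on $[0,1]$. It vanishes at $0$ and is positive at $1$, so it attains its minimum at some $\tau<1$, where $F(\tau)$ is finite.

By (F2), $\partial\Phi(z+\tau v)$ is nonempty. Each $\zeta$ in it satisfies $G(t)\ge G(\tau)+(t-\tau)\,\zeta\cdot v$. Taking $t=1$ shows that $\lambda=\sup_\zeta\zeta\cdot v$ is finite, so the same inequality holds with slope $\lambda$. Minimality of $\tau$ now gives

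$$F(t)\ge F(\tau)+(t-\tau)(\lambda+\varepsilon)\qquad(0\le t\le1).$$

If $\tau>0$, convexity extends this to all real $t$, so $\lambda+\varepsilon\in\partial F(\tau)$. If $\tau=0$, convexity extends it to $t\ge0$. In that case $F$ has a subgradient $\mu$ at $0$ by (F2) and (F3), and $\max\{\mu,\lambda+\varepsilon\}\in\partial F(0)$.

In both cases $F$ has a subgradient larger than $\lambda$ at $\tau$. By (F3), it equals $\xi\cdot u$ for some $\xi\in\partial\Phi(z+\tau u)$. ∎

*Proof of Theorem 1.* Given $p,p'$, write $e=(p'-p)^+$, so that $p\vee p'=p+e$ and $p\wedge p'=p'-e$.

Assume $\chi^*\le_P\psi^*$. Fix $a,b,\delta$ as in Definition 1, and set

$$\Psi(s,s')=\min_{\eta\in[0,(a-b)^-]}\{\psi(s-\delta+\eta)+\chi(s'+\delta-\eta)\}.$$

Since $\eta$ ranges over a compact convex set, the minimum is attained and $\Psi\in\Gamma_0(\mathbb R^{2n})$. A change of variables gives the first line below:

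$$\begin{aligned}
\Psi^*(p,p')&=\psi^*(p)+\chi^*(p')+(p-p')\cdot\delta+e\cdot(a-b)^-\\
&\ge\psi^*(p+e)+\chi^*(p'-e)-e\cdot(a-b)\\
&\ge p\cdot a+p'\cdot b-\psi(a)-\chi(b).
\end{aligned}$$

The second line uses the P-order and $(p-p')\cdot\delta\ge-e\cdot(a-b)^+$. The third uses the definition of the conjugates. By (F1), $\Psi(a,b)=\Psi^{**}(a,b)\le\psi(a)+\chi(b)$, which is the required exchange.

Conversely, assume $\psi\le_Q\chi$. Fix $p,p'$, $a\in\operatorname{dom}\psi$ and $b\in\operatorname{dom}\chi$, and apply Lemma 1 with $S=\{i:p_i<p'_i\}$. Then $(p'-p)\cdot w\ge e\cdot(a-b)$, so

$$\begin{aligned}
\psi^*(p)+\chi^*(p')&\ge p\cdot(a-w)+p'\cdot(b+w)-\psi(a)-\chi(b)\\
&\ge(p+e)\cdot a-\psi(a)+(p'-e)\cdot b-\chi(b).
\end{aligned}$$

Taking the supremum over $a$ and $b$ gives $\chi^*\le_P\psi^*$. ∎

*Proof of Theorem 2.* Write $f=c^*$. We prove the cycle (1) $\Rightarrow$ (4) $\Rightarrow$ (3) $\Rightarrow$ (2) $\Rightarrow$ (1).

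**Proof that (1) $\Rightarrow$ (4).** Let $q$ and $q'$ be optimal at $(p,\bar q)$ and $(p',\bar q')$, and put $\rho=\bar q-q$ and $\rho'=\bar q'-q'$. Let $\delta\in[0,(\rho-\rho')^+]$ vanish off $I$. Since $\rho-\rho'\le q'-q$, we have $\delta\le(q'-q)^+$. Exchangeability at $(q',q)$ gives $\eta\in[0,(q'-q)^-]\subseteq[0,(\rho-\rho')^-]$ such that $w=\delta-\eta$ satisfies

$$c(q+w)+c(q'-w)\le c(q)+c(q').$$

The plans $q+w$ and $q'-w$ are feasible, because their unused quantities $\rho-w$ and $\rho'+w$ are both at least $\rho\wedge\rho'\ge0$. Total revenue changes by $(p-p')\cdot w=(p'-p)\cdot\eta\ge0$. So total profit does not fall. Neither profit can rise, hence both new plans are optimal. Thus $\rho-w\in r(p,\bar q)$ and $\rho'+w\in r(p',\bar q')$, and projecting on $I$ gives (4).

**Proof that (4) $\Rightarrow$ (3).** Let $q\in\partial f(p)$, $q'\in\partial f(p')$ and $\delta\in[0,\pi_I(q'-q)^+]$. Take $\bar q=\bar q'=q\vee q'$. By (F1), $q$ and $q'$ are unconstrained optima. They are also feasible, so

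$$\bar q-q\in r(p,\bar q)\subseteq\bar q-\partial f(p),\qquad \bar q-q'\in r(p',\bar q)\subseteq\bar q-\partial f(p').$$

The two vectors of unused quantities differ by $q'-q$. Hence (4) gives $\eta\in[0,\pi_I(q'-q)^-]$ with $\pi_Iq'-\delta+\eta\in\pi_I\partial f(p')$ and $\pi_Iq+\delta-\eta\in\pi_I\partial f(p)$. This is (3).

**Proof that (3) $\Rightarrow$ (2).** We must show that, for $x,y\in\operatorname{dom}f$,

$$f(x\vee y)+f(x\wedge y)\le f(x)+f(y). \tag{A.1}$$

It suffices to treat $x\in\operatorname{ri}\operatorname{dom}f$. Indeed, fix $x_0\in\operatorname{ri}\operatorname{dom}f$. By (F2), the points $x_s=(1-s)x+sx_0$ with $0<s\le1$ also lie in $\operatorname{ri}\operatorname{dom}f$. They satisfy $\limsup_{s\downarrow0}f(x_s)\le f(x)$ by convexity, and the left side of (A.1) is lsc in $x$.

Suppose then that $x\in\operatorname{ri}\operatorname{dom}f$ and that (A.1) fails. Let $d=y-x$, and apply Lemma 2 with

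$$\Phi(s,s')=f(s)+f(s'),\qquad z=(x,x),\qquad u=(d^+,-d^-),\qquad v=(d,0).$$

We obtain $\tau\in[0,1)$, $a\in\partial f(x+\tau d^+)$ and $b\in\partial f(x-\tau d^-)$ such that $M=\partial f(x+\tau d)$ is nonempty and

$$a\cdot d^+-b\cdot d^->q\cdot d\qquad\text{for all }q\in M. \tag{A.2}$$

Let $S=\{i:d_i>0\}$. We apply (3) and Lemma 1 three times.

- We have $x+\tau d\le x+\tau d^+$, with equality on $S$. So some $a'\in M$ satisfies $a'\ge a$ on $S$.
- We have $x-\tau d^-\le x+\tau d$, with equality off $S$. So some $b'\in M$ satisfies $b'\le b$ off $S$.
- Taking both prices equal to $x+\tau d$ gives $M\le_QM$. Lemma 1 for $a',b',S$ then yields $q=b'+w\in M$ with $q\ge a'$ on $S$ and $q\le b'$ off $S$.

This $q$ satisfies $q\cdot d=q\cdot d^+-q\cdot d^-\ge a\cdot d^+-b\cdot d^-$, contradicting (A.2).

**Proof that (2) $\Rightarrow$ (1).** Apply Theorem 1 with $\psi=\chi=c$. ∎
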